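\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{\bf Learning from $\psi$-weakly dependent processes\\ in high and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

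\noindent\textbf{Abstract}: We determine when, and at what cost, linear and kernel predictors can be learned from a $\psi$-weakly dependent process with values in a Banach space. In every infinite-dimensional space, no algorithm learns the unit ball of linear predictors at a uniform rate, however fast the dependence coefficients decay. In uniformly convex spaces, and for subexponential coefficients, we characterize the learnable classes of linear classifiers: the only obstruction is concentration of measure. In dimension $D$, let $m$ be the first lag at which the coefficient falls below $D^{-1/2}$ (for $\theta$ and $\eta$) or $D^{-1}$ (for $\kappa$ and $\lambda$). Empirical risk minimization has excess risk $O(\sqrt{m/n})$, and in high dimension this is optimal among algorithms with values in the hypothesis class. For geometric coefficients, unrestricted algorithms undergo a sharp transition at $n=m$. Learning is impossible before it, and after it the remaining $n-m$ observations give the {\it i.i.d.} regression rate, up to a logarithm and with no dependence on $D$.

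\section{Introduction}

A central fact of learning theory is that the number of features need not limit generalization. For independent and identically distributed ({\it i.i.d.}) data, a linear or kernel predictor of bounded norm is learned at the rate $n^{-1/2}$ in any dimension, finite or not \cite{BM}. Many high-dimensional data sets, such as panels of economic series or sequences of curves, are dependent. One would like to know which notions of dependence preserve this fact.

\medskip

Let $Z_1,\dots,Z_n$ be observations of a stationary process $Z_t=(X_t,Y_t)$, whose inputs $X_t$ lie in a Banach space. For a loss $\ell$ and a predictor $h$, write
\[
R(h)=\E\,\ell\big(h(X_0),Y_0\big),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell\big(h(X_t),Y_t\big).
\]
A learner $\widehat h$ is judged by its excess risk $\E R(\widehat h)-\inf_{h\in\cH}R(h)$ over a hypothesis class $\cH$. It is \emph{proper} if it takes its values in $\cH$. Empirical risk minimization (ERM) is the proper learner that minimizes $\widehat R_n$.

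\medskip

Dimension-free guarantees are known under $\beta$-mixing \cite{MR}, under $\alpha$-mixing \cite{SHS}, under a uniform version of $\tau$-dependence \cite{BZ} and under Dobrushin's condition \cite{DDDJ}. See also \cite{DM} for the interplay between mixing rates and entropy. The $\psi$-weak dependence of Doukhan and Louhichi \cite{DL,book} only bounds covariances of real Lipschitz functions, and so covers mixing, associated, Gaussian and many non-mixing processes at once. Diop and Kengne \cite{DK} studied ERM under this condition for Banach-valued inputs, and Kengne and Wade \cite{KW} treated neural networks. These bounds go through uniform covering numbers. For linear predictors the covering numbers are exponential in the dimension $D$, so the bounds require $n$ to be at least of order $D$, and they are void in infinite dimension. We are not aware of an earlier result that says whether the dimension can be removed, or what it costs. This paper answers both questions.

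\begin{enumerate}
\item[(i)] \textbf{Learnability in Banach spaces.} The unit ball of linear predictors is learnable if and only if the space is finite-dimensional. This holds for every decay of the coefficients and for arbitrary learners. We also characterize the learnable subclasses, for linear classifiers in uniformly convex spaces and for solid classes in $\ell^2$. For instance, the lasso class is learnable in $\ell^2$ and the ridge class is not.
\item[(ii)] \textbf{Minimax rates and a sharp threshold.} In dimension $D$ we find the optimal rate for proper learners and show that ERM attains it. If $\theta(r)=e^{-r}$, a proper learner needs $n/\log D\to\infty$. Without this restriction, the threshold is $n=(\frac12+o(1))\log D$, and an explicit estimator recovers the {\it i.i.d.} rate beyond it, up to a logarithm.
\item[(iii)] \textbf{Time series prediction.} For a $d$-variate series with geometric coefficients, kernel prediction from $p$ lags has excess risk $O(\sqrt{(p+\log d)/n})$. For a Hilbert-valued series, even the law of large numbers can be arbitrarily slow.
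\end{enumerate}

The lower bounds come from concentration of measure \cite{GM}. In high dimension a random vector can be far from its mean while every real Lipschitz function of it is nearly constant. Such a vector can persist for a long time without affecting the dependence coefficients. For the upper bounds we prove a covariance inequality for Hilbert-valued Lipschitz maps, a counterpart of Dehling's inequality for $\alpha$-mixing \cite{De}. Our improper learner uses kernel values at sample points as features, an idea found in \cite{BBV}. We take these points at the start of the trajectory and train at its end.

\medskip

Section 2 contains the notations and assumptions. The results are stated in Section 3, applied in Section 4 and proved in Section 5.

\section{Notations and assumptions}

Let $\mathcal X$ be the closed unit ball of a separable Banach space $(E,\|\cdot\|)$, and let $\mathcal Z=\mathcal X\times[-1,1]$. Products of spaces carry the sum of the norms. Euclidean and Hilbert norms are written $|\cdot|$, and $\R^D$ is always Euclidean. Predictors are measurable maps from $\mathcal X$ to $[-1,1]$, and $\clip$ is the projection of $\R$ onto $[-1,1]$. ERM means any measurable choice that minimizes $\widehat R_n$ over $\cH$ up to $1/n$. We write $P$ for the law of $Z_0$ and $P_n$ for the empirical measure.

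Fix a positive non-increasing sequence $(\epsilon(r))_{r\ge1}$ that tends to zero, and put $\epsilon(t)=\epsilon(\lceil t\rceil)$ for real $t>0$. We use the normalization of \cite{DL,book}.

\begin{Def}
A process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent with coefficients $\epsilon$ if
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),\,g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(L_1,L_2,u,v)\,\epsilon(r)
\]
for all $r\ge1$, all indices $s_1\le\dots\le s_u<s_u+r\le t_1\le\dots\le t_v$, and all real functions $g_i$ with $\|g_i\|_\infty\le1$ and $L_i=\lip(g_i)<\infty$.
\end{Def}

We consider the four usual choices of $\psi$. For each, the table also defines a number $D_\psi$ attached to a dimension $D$.
\[
\begin{array}{c|cccc}
\text{coefficient}&\theta&\eta&\kappa&\lambda\\\hline
\psi&vL_2&uL_1+vL_2&uvL_1L_2&uL_1+vL_2+uvL_1L_2\\
D_\psi&\sqrt D&\sqrt D&D&D
\end{array}
\]
Let $\cP$ be the set of stationary $\mathcal Z$-valued processes that are $\psi$-weakly dependent with coefficients $\epsilon$. The minimax excess risk is
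\[
\cM_n(\cH)=\inf_{\widehat h}\ \sup_{Z\in\cP}\Big\{\E R(\widehat h)-\inf_{h\in\cH}R(h)\Big\},
\]
and $\cM_n^{\rm pr}(\cH)$ is the same infimum over proper learners. A learner is \emph{uniformly consistent} if its worst excess risk over $\cP$ is at most $o(1)$. Thus $\cH$ has an excess risk bound that tends to zero, and depends on the process only through its coefficients, exactly when some learner is uniformly consistent.

If $g:\mathcal Z\to\R$ satisfies $\|g\|_\infty\le B$ and $\lip(g)\le B$, then $|\cov(g(Z_0),g(Z_r))|\le3B^2\epsilon(r)$. Therefore
\begin{equation}\label{scalar}
\E(P_ng-Pg)^2\le6B^2\bar\epsilon_n,\qquad\text{where }\ \bar\epsilon_n=\frac1n\Big(1+\sum_{r=1}^n\epsilon(r)\Big)\longrightarrow0 .
\end{equation}

The first assumption below is always in force. The other two are used when stated.
\begin{enumerate}
\item[(\textbf{A1}):] The loss $\ell:[-1,1]^2\to[0,\infty)$ is Lipschitz.
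\item[(\textbf{A2}):] $\dim E=D<\infty$ and $\cH=\{\ip w{\Phi(\cdot)}:|w|\le1\}$, where $\Phi$ maps $\mathcal X$ into the unit ball of a separable Hilbert space and $\lip(\Phi)\le L$.
\item[(\textbf{A3}):] There are $\gamma>1$ and $C_0$ such that $\epsilon(r')\le C_0(r/r')^\gamma\epsilon(r)$ for all $r'\ge r$.
\end{enumerate}
We use the squared loss $(u-y)^2$, the absolute loss $|u-y|$ and the hinge loss, which equals $1-uy$ on $[-1,1]^2$. Assumption (\textbf{A2}) covers Gaussian and polynomial kernels. The \emph{linear class} $\cH_D$ is the case $E=\R^D$, $\Phi(x)=x$. Assumption (\textbf{A3}) holds for $\epsilon(r)=r^{-\gamma}$ with $\gamma>1$, and for $\epsilon(r)=\exp(-r^b)$ with $b>0$. Constants $c,C>0$ may change from line to line. They never depend on $n$, on $D$ or on the process.

\section{Main results}

\subsection{Uniform consistency in Banach spaces}

Following \cite{GM}, call a sequence $(\xi_k)$ of $\mathcal X$-valued random variables a \emph{L\'evy sequence} if
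\[
\sup_{\lip(g)\le1}\var\,g(\xi_k)\longrightarrow0 .
\]
A subset $W$ of the dual unit ball $B_{E^*}$ is a class of linear predictors. Put $p_W(x)=\sup_{w\in W}|\ip wx|$.

\begin{thm}\label{thLevy}
Let $E$ be uniformly convex, let $W=-W\subset B_{E^*}$ be non-empty, and let $\ell$ be the hinge loss. Assume that $\epsilon(r)^{1/r}\to1$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] ERM over $W$ is uniformly consistent.
\item[\rm(b)] Some proper learner is uniformly consistent.
\item[\rm(c)] Every L\'evy sequence satisfies $\E\,p_W(\xi_k-\E\xi_k)\to0$.
\end{enumerate}
\end{thm}

Condition (c) involves neither $\psi$ nor $\epsilon$. For {\it i.i.d.} data, (a) holds for every $W$.

For two natural families the answer is explicit, and it extends to arbitrary learners and to every sequence $\epsilon$. A set $W\subset\ell^2$ is \emph{solid} if it contains $w'$ whenever $w\in W$ and $|w'_i|\le|w_i|$ for all $i$. Let $t_k(W)$ be the supremum over $w\in W$ of the $\ell^2$ distance from $w$ to the set of vectors with at most $k$ nonzero coordinates.

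\begin{thm}\label{thInf}
Let $\ell$ be the squared or the absolute loss, and let $\epsilon$ be arbitrary.
\begin{enumerate}
\item[\rm(i)] If $\dim E=\infty$, then $\cM_n(B_{E^*})\ge c$ for all $n$, where $c>0$ is an absolute constant. If $\dim E<\infty$, then ERM over $B_{E^*}$ is uniformly consistent.
\item[\rm(ii)] Let $E=\ell^2$, and let $W$ be a non-empty solid subset of its unit ball. If $t_k(W)\to0$, then ERM over $W$ is uniformly consistent, and this holds for every Lipschitz loss. Otherwise $\inf_n\cM_n(W)>0$.
\end{enumerate}
\end{thm}

So the unit ball of $\ell^q$ is learnable in $\ell^2$ for $q<2$, although its small-radius covering numbers are infinite. It is not learnable for $q=2$.

\subsection{Generalization bounds and convergence rates in dimension $D$}

Put $\omega(x)=x\log(e/x)$ for $0<x\le1$, and $\omega(x)=1$ for $x\ge1$. This function is non-decreasing. The upper bounds rest on the following inequality.

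\begin{prop}\label{propCov}
Let $\dim E=D$ and $Z\in\cP$. Let $\Psi_1$ and $\Psi_2$ be $L$-Lipschitz maps, $L\ge1$, from $\mathcal Z^u$ and $\mathcal Z^v$ into the unit ball of a separable Hilbert space. With indices as in Definition 2.1, put $U=\Psi_1(Z_{s_1},\dots,Z_{s_u})$ and $V=\Psi_2(Z_{t_1},\dots,Z_{t_v})$. Then, for an absolute constant $C$,
\[
\big|\E\ip UV-\ip{\E U}{\E V}\big|\le CL^2(uv)^{3/2}\,\omega\big(D_\psi\epsilon(r)\big).
\]
\end{prop}

The inequality becomes useful at the lag
\[
m=\min\{r\ge1:\ D_\psi\,\epsilon(r)<1\}.
\]
The next theorem shows that, for proper learners, the effective sample size is $n/m$.

\begin{thm}\label{thERM}
Let $\ell$ be the squared loss.
\begin{enumerate}
\item[\rm(i)] Under (\textbf{A2}), the excess risk of ERM is at most $C\Delta_n$, where
\[
\Delta_n^2=\frac1n\Big(1+\sum_{r=1}^{n-1}\omega\big(D_\psi\epsilon(r)\big)\Big).
\]
If (\textbf{A3}) also holds, then $\Delta_n\le C\min(1,\sqrt{m/n})$.
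\item[\rm(ii)] There are absolute constants $c$ and $D_0$ such that, for $D\ge D_0$ and $n\le mD$,
\[
\cM^{\rm pr}_n(\cH_D)\ge c\min(1,\sqrt{m/n}).
\]
\end{enumerate}
\end{thm}

For $\epsilon(r)=r^{-\gamma}$ with $\gamma>1$, the rate is $D^{1/(4\gamma)}n^{-1/2}$ under $\theta$ or $\eta$, and $D^{1/(2\gamma)}n^{-1/2}$ under $\kappa$ or $\lambda$. For $\epsilon(r)=\exp(-r^b)$, it is $(\log D)^{1/(2b)}n^{-1/2}$ in all four cases.

We now let the dimension vary with $n$, and compare proper learners with arbitrary ones. No regularity of $\epsilon$ is needed.

\begin{thm}\label{thThr}
Let $E$, $\Phi$ and $D$ depend on $n$ and satisfy (\textbf{A2}) with a fixed $L$. In the lower bounds, $\ell$ is the squared or the absolute loss. In the upper bounds it is any Lipschitz loss.
\begin{enumerate}
\item[\rm(i)] If $D_\psi\epsilon(\delta n)\to0$ for every $\delta>0$, then ERM is uniformly consistent. Otherwise $\limsup\cM_n^{\rm pr}(\cH_D)>0$.
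\item[\rm(ii)] If $D_\psi\epsilon((1-\delta)n)\to0$ for some $\delta\in(0,1)$, then $\limsup\cM_n(\cH)\le0$.
\item[\rm(iii)] If $\liminf D_\psi\epsilon((1+\delta)n)>0$ for some $\delta>0$, then $\liminf\cM_n(\cH_D)>0$.
\end{enumerate}
\end{thm}

For $\epsilon(r)=c_0e^{-c_1r}$ and $D\to\infty$, we have $m\sim c_1^{-1}\log D_\psi$. Learning is then impossible when $n\le(1-\delta)m$ and possible when $n\ge(1+\delta)m$, while proper learning requires $n/m\to\infty$.

\begin{rmrk}
\rm Parts (ii) and (iii) also hold for the networks $x\mapsto\sum_jc_j\ip{w_j}x_+$ on $\R^D$, of any width, with $\sum|c_j|\le1$ and $|w_j|\le1$. For (iii), this class contains $\frac12\cH_D$, so Lemma \ref{lemWorlds} below applies. For (ii), approximate $u_+$ on $[-1,1]$ by a polynomial of degree $Q$. Each network is then uniformly close to some $B\ip w\Phi$ with $|w|\le1$, where $\Phi(x)=(Q+1)^{-1/2}\bigoplus_{i=0}^Qx^{\otimes i}$ and $B$ does not depend on $D$. Apply (ii) to the loss $\ell(\clip(Bu),y)$.
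\end{rmrk}

Beyond the threshold, the dimension has no further cost. Put $f(x)=\E[Y_0\mid X_0=x]$ and $\|h\|_P^2=\E h(X_0)^2$.

\begin{thm}\label{thIID}
Assume (\textbf{A2}) and $\epsilon(r)=c_0e^{-c_1r}$. For every $n\ge m+2$, there is a learner such that, for all $Z\in\cP$,
\[
\E\|\widehat h-f\|_P^2\le5\inf_{h\in\cH}\|h-f\|_P^2+C\sqrt{\frac{\log(n-m)}{n-m}} ,
\]
where $C$ depends only on $c_0$, $c_1$ and $L$.
\end{thm}

When $f\in\cH$, the left side is the excess squared risk. The order $n^{-1/2}$ cannot be improved, even for {\it i.i.d.} data: this is Assouad's bound for inputs uniform on about $\sqrt n$ basis vectors, with $f=\pm cn^{-1/4}$ on them. For $f\notin\cH$, we do not claim this rate with leading constant $1$.

\section{Applications to time series prediction}

\subsection{Prediction with many covariates}

Let $(V_t)$ be stationary, with values in the unit ball of $\R^d$, and $\psi$-weakly dependent with $\epsilon(r)=c_0e^{-c_1r}$. Its first coordinate $Y_t$ is to be predicted, and the other coordinates are covariates. Take $X_t=p^{-1/2}(V_{t-1},\dots,V_{t-p})$, so that $D=pd$. Since $Z_t$ is a $1$-Lipschitz function of $p+1$ consecutive values of $V$, its coefficient at a lag $r>p$ is at most $(p+1)^2\epsilon(r-p)$. Bounding $\omega$ by $1$ at the first $p$ lags, Theorem \ref{thERM}(i) gives, for least squares over any class as in (\textbf{A2}),
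\[
\E R(\widehat h)-\inf_{\cH}R\le C\sqrt{\frac{p+\log d}n}.
\]
Bounds based on covering numbers need $n$ at least of order $pd$, already for linear predictors.

\subsection{Functional time series and causal models}

In infinite dimension, the failure in Theorem \ref{thInf} is visible on a single process. Write $\bar X_n$ for the sample mean.

\begin{prop}\label{propSlow}
Let $E=\ell^2$, let $\epsilon$ be arbitrary and let $a_n\to0$. There is a process in $\cP$ with $Y_t=1$, $\E X_0=0$ and $\E|\bar X_n|\ge a_n$ for all large $n$.
\end{prop}

For this process, the absolute loss and the unit ball of linear predictors, the gap $R-\widehat R_n$ at the exact empirical minimizer equals $|\bar X_n|$.

The affine causal models considered in \cite{DK} do not behave in this way. They are $\tau$-weakly dependent \cite{DW}, and by definition \cite{book},
\[
\E\sup_{\lip(g)\le1}\big|\E[g(Z_r)\mid Z_0]-\E g(Z_r)\big|\le\tau(r).
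\]
Since the supremum is inside the expectation, we may take $g$ proportional to $\ip{\Psi(Z_0)}{\Psi(\cdot)}$. The covariances in the proof of Theorem \ref{thERM}(i) are then at most $C\tau(r)$. So, for bounded processes, that bound holds in any dimension with $\tau(r)$ in place of $\omega(D_\psi\epsilon(r))$. The usual step $\theta\le\tau$ gives up this property.

\section{Proofs of the main results}

We use three standard facts about Gaussian variables: the Poincar\'e inequality, the concentration of suprema and Dudley's entropy bound. These and the Efron--Stein inequality can be found in \cite{BLM}.

\subsection{Proof of Theorem \ref{thLevy}}

Clearly (a) implies (b).

\medskip\noindent\emph{(c) implies (a).}
The variable $U_t=Y_tX_t\in\mathcal X$ is a $1$-Lipschitz function of $Z_t$. The excess risk of ERM is at most $2\E p_W(\bar U_n-\E U_0)+1/n$. Suppose that (a) fails. Then there is $c>0$ and, for infinitely many $n$, a process in $\cP$ with $\E p_W(\bar U_n-\E U_0)\ge c$. We take limits along these $n$.

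Let $J=\lfloor\frac14\log_2n\rfloor$. The numbers $v_j=\E\|\bar U_{2^j}\|^2\in[0,1]$ are non-increasing, so $v_j-v_{j+1}\le1/J$ for some $j\in[J,2J)$. Put $N=2^j$, so that $N\to\infty$ and $N\le\sqrt n$. Let $A$ and $A'$ be the means of $U_t$ over $[1,N]$ and $[N+1,2N]$. Then
\[
\E\Big[\frac{\|A\|^2+\|A'\|^2}2-\Big\|\frac{A+A'}2\Big\|^2\Big]\le\frac1J .
\]
The function $\|\cdot\|^2$ is uniformly convex on $\mathcal X$, and therefore $\E\|A-A'\|\to0$.

Let $r=\lceil\sqrt N\rceil$, and let $A''$ be the mean over $[N+r,2N+r-1]$. Then $\|A'-A''\|\le2r/N$. If $\lip(g)\le1$ and $g(0)=0$, then $g(A)$ and $g(A'')$ are $(1/N)$-Lipschitz functions of $N$ observations, bounded by $1$. Hence
\[
\var\,g(A)\le|\cov(g(A),g(A''))|+2\E\|A-A''\|\le3\epsilon(r)+2\E\|A-A''\|\longrightarrow0 .
\]
So the variables $A$ form a L\'evy sequence. On the other hand, cutting $[1,n]$ into blocks of length $N$ gives $\E p_W(A-\E A)\ge c-2N/n$. This contradicts (c).

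\medskip\noindent\emph{(b) implies (c).}
Suppose that (c) fails. After centering and dividing by $2$, we obtain $c\in(0,1]$ with the following property. For every $\sigma\in(0,1)$ there is a centered $\xi\in\mathcal X$ such that
\[
\E p_W(\xi)\ge c\qquad\text{and}\qquad\var\,g(\xi)\le\sigma^2\lip(g)^2\ \text{ for all }g .
\]
A uniformly convex space has nontrivial type \cite{Pi}. So we can fix $k$ such that the mean of $k$ centered {\it i.i.d.} variables in $\mathcal X$ always has expected norm at most $c/4$.

Fix $n$ and put $\pi=c/(4kn)$. Let $U^{(2)},\dots,U^{(k)}$ be independent stationary Markov chains. At each step, each chain moves to a fresh copy of $\xi$ with probability $\pi$, and otherwise keeps its value. For $x\in\mathcal X$, consider the process
\[
Y_t=1,\qquad X_t=\frac1k\Big(x+\sum_{j=2}^kU^{(j)}_t\Big).
\]

We check that it belongs to $\cP$ when $\sigma$ is small. Take $g_1,g_2$ as in Definition 2.1, and condition on all the refresh times. The two conditional means depend on the refresh times in $(s_1,s_u]$ and in $(t_1,t_v]$ respectively, so they are independent. It remains to bound the conditional covariance. Conditionally, $g_1$ and $g_2$ are functions of independent copies of $\xi$. They share fewer than $k$ copies, and they share none outside an event of probability at most $k(1-\pi)^r$. Integrate out the copies that are not shared. By the Efron--Stein inequality, the resulting functions have standard deviations at most $\min(1,\sigma uL_1)$ and $\sigma vL_2$. Thus
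\[
|\cov(g_1,g_2)|\le k(1-\pi)^r\,\sigma vL_2\min(1,\sigma uL_1).
\]
Since $\epsilon(r)^{1/r}\to1$, we can choose $\sigma$ with $k\sigma(1-\pi)^r\le\epsilon(r)$ for all $r$. The process is then in $\cP$, for each of the four choices of $\psi$.

Now draw $x$ from the law of $\xi$, and let $\widehat w$ be a proper learner. With probability at least $1-c/4$, no chain is refreshed during $[1,n]$. On this event the sample is a function of $X_1$, and the conditional mean of $x$ given $X_1$ is $X_1$, by exchangeability. Hence $\E\ip{\widehat w}x\le\E\|X_1\|+c/4\le c/2$. Since $R(w)=1-\ip wx/k$ and $\E p_W(x)\ge c$, the average excess risk is at least $c/(2k)$. This bound does not depend on $n$, so (b) fails. \qed

\subsection{Proof of Theorem \ref{thInf}}

Write $A\sim{\rm MA}(K,\sigma)$ if $A_t=K^{-1/2}\sum_{j=0}^{K-1}\xi_{t-j}$, where the $\xi_t$ are {\it i.i.d.} $\mathcal N(0,\sigma^2I)$ vectors. The autocovariance of $A$ at lag $r$ is $\sigma^2(1-|r|/K)_+I$.

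\begin{lem}\label{lemMA}
Let $A\sim{\rm MA}(K,\sigma)$ and $Z_t=\Gamma(A_t,\zeta_t)\in\mathcal Z$, where $(\zeta_t)$ is {\it i.i.d.} and independent of $(\xi_t)$, and $\Gamma$ is $1$-Lipschitz in its first argument. Suppose that $s\in(0,1]$, that $\sigma\le s/\sqrt D$, and that $D_\psi\epsilon(r)\ge s$ for $1\le r<K$. Then $Z\in\cP$.
\end{lem}

\noindent\emph{Proof.} For $r\ge K$, the covariance in Definition 2.1 is zero. For $1\le r<K$, the variables $g_1$ and $g_2$ are independent given $(\xi_t)$. Each $A_t$ is a $1$-Lipschitz function of $(\xi_t)$ for the Euclidean norm. So the two conditional means are $uL_1$- and $vL_2$-Lipschitz functions of $(\xi_t)$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{macov}
|\cov(g_1,g_2)|\le\sigma vL_2\min(1,\sigma uL_1).
\end{equation}
We have $\sigma\le\epsilon(r)$ in the cases $\theta,\eta$, and $\sigma^2\le\epsilon(r)$ in the cases $\kappa,\lambda$. \qed

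\medskip

The next lemma shows that a lasting feature cannot be told apart from a slowly drifting one.

\begin{lem}\label{lemWorlds}
Let $a,s,\delta\in(0,1]$, and let $\ell$ be the squared or the absolute loss. There are $c>0$ and $D_0$, depending only on $a,s,\delta$, with the following property. Let $E=\R^D$ with $D\ge D_0$, and let $\cH$ contain every linear predictor $w$ with $\max_i|w_i|\le a/\sqrt D$. If $D_\psi\epsilon((1+\delta)n)\ge s$, then $\cM_n(\cH)\ge c$.
\end{lem}

\noindent\emph{Proof.} Put
\[
d=\lfloor D/2\rfloor,\qquad K=\lceil(1+\delta)n\rceil,\qquad\sigma=\frac s{4\sqrt D},\qquad y_0=\frac{as\sqrt\delta}{50}.
\]
We work in $\R^d\times\R^d\subset\R^D$. Let $x_0=(2\sqrt d)^{-1}(1,\dots,1)$, and let $\Pi$ be the projection of $\R^d$ onto its ball of radius $1/2$. Take independent {\it i.i.d.} sequences $I_t\sim{\rm Bernoulli}(2/3)$ and $G_t\sim\mathcal N(0,\sigma^2I)$. For a process $A$ independent of both, set
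\[
X_t=\big(x_0,\ \Pi(I_tA_t+(1-I_t)G_t)\big),\qquad Y_t=y_0I_t .
\]
In model $*$, take $A\sim{\rm MA}(K,\sigma)$. In model $\mu\in\R^d$, take $A=\mu+A'$ with $A'\sim{\rm MA}(n,\sigma\sqrt{n/K})$. All these processes are in $\cP$, by Lemma \ref{lemMA}. Write $R_*$ and $R_\mu$ for their risks.

Draw $\mu$ from $\mathcal N(0,\sigma^2(1-n/K)I)$. For $|r|<n$,
\[
\Big(1-\frac nK\Big)+\frac nK\Big(1-\frac{|r|}n\Big)=1-\frac{|r|}K .
\]
So the sample has exactly the same law under this mixture as in model $*$.

We first show that $\E\inf_\cH R_\mu\to0$ as $D\to\infty$, uniformly in $n$. We have $1-n/K\ge\delta/2$ and $d\ge D/3$. By the law of large numbers, with probability tending to one,
\[
\sum_i|\mu_i|\ge s\sqrt{\delta D}/50=y_0\sqrt D/a .
\]
On this event, $w=\big(0,\ y_0\,{\rm sign}(\mu)/\sum_i|\mu_i|\big)$ belongs to $\cH$ and satisfies $\ip w{(0,\mu)}=y_0$. If $\Pi$ were omitted, its prediction error given $\mu$ and $I_0$ would be a centered Gaussian variable of variance at most $\sigma^2$. Since $d\sigma^2\le1/32$, the probability that $\Pi$ acts tends to zero. The loss is bounded, so the claim follows.

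In model $*$, the variables $X_0$ and $Y_0$ are independent. Since $y_0\le a/4$, every constant prediction in $[0,y_0]$ is produced by a member of $\cH$ supported on the first $d$ coordinates. For any predictor $h$, put $U=h(x_0,\Pi G_0)$. For the squared loss,
\[
R_\mu(h)\ge\tfrac13\E U^2,\qquad R_*(h)-\inf_\cH R_*\ge\E\big(U-\tfrac23y_0\big)^2 .
\]
For the absolute loss,
\[
R_\mu(h)\ge\tfrac13\E|U|,\qquad R_*(h)-\inf_\cH R_*\ge\tfrac13\E|U-y_0| .
\]
In both cases the two lower bounds do not involve $\mu$, and their sum is at least $y_0^2/9$. A learner has the same law in model $*$ and under the mixture. Therefore $2\cM_n(\cH)\ge y_0^2/9-o(1)$. \qed

\medskip\noindent\emph{Proof of (i).}
If $\dim E<\infty$, then $B_{E^*}$ is compact for the uniform norm. Applying (\ref{scalar}) on a finite net gives uniform consistency.

Let $\dim E=\infty$ and fix $n$. Choose $D$ large, with $D_\psi\epsilon(2n)\ge1$. By Dvoretzky's theorem \cite{MS}, there is a linear map $T:\R^D\to E$ with $|x|/2\le\|Tx\|\le|x|$. By the Hahn--Banach theorem, the class $\{h\circ T:h\in B_{E^*}\}$ contains every linear predictor of norm at most $1/2$. If $(X_t,Y_t)$ is $\psi$-weakly dependent, then so is $(TX_t,Y_t)$, with the same coefficients. Apply Lemma \ref{lemWorlds} with $a=1/2$ and $s=\delta=1$.

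\medskip\noindent\emph{Proof of (ii).}
Suppose first that $t_k(W)>\alpha>0$ for all $k$. Given $D$, take $k\ge2D/\alpha^2$. Some $w\in W$ has squared norm greater than $\alpha^2$ outside its $k$ largest coordinates, and each remaining coordinate has square at most $1/k\le\alpha^2/(2D)$. Group these coordinates greedily. This gives $D$ disjoint finite sets, on each of which the squared norm of $w$ lies between $\alpha^2/(2D)$ and $\alpha^2/D$. The normalized restrictions $u_1,\dots,u_D$ of $w$ to these sets are orthonormal. Since $W$ is solid, it contains $\sum c_iu_i$ whenever $\max|c_i|\le\alpha/\sqrt{2D}$. Apply Lemma \ref{lemWorlds} on their span, with $a=\alpha/\sqrt2$, $s=\delta=1$ and $D$ large.

Suppose now that $t_k(W)\to0$. Fix $k$ and $\alpha\in(0,1)$. The set $S=\{i:Px_i^2>\alpha^2\}$ has at most $\alpha^{-2}$ elements. Put $\varphi(u)=(|u|-\alpha)_+$. For $x\in\mathcal X$, at most $\alpha^{-2}$ of the numbers $\varphi(x_i)$ are nonzero. So, for any signs, the function $\sum_i\pm\varphi(x_i)$ is bounded by $1/\alpha$ and is $(\sqrt2/\alpha)$-Lipschitz. Apply (\ref{scalar}) and average over independent signs:
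\[
\sum_i\E\big((P_n-P)\varphi(x_i)\big)^2\le12\alpha^{-2}\bar\epsilon_n .
\]
For $i\notin S$, we have $P\varphi(x_i)\le P|x_i|\le\alpha$. Since $|x_i|\le\alpha+\varphi(x_i)$, it follows that
\[
\E\sup_{i\notin S}(P_n+P)|x_i|\le3\alpha+4\alpha^{-1}\sqrt{\bar\epsilon_n}.
\]
Replace each $w\in W$ by its $k$ largest coordinates, and then delete those outside $S$. In expectation, this changes $\sup_W|\widehat R_n-R|$ by at most
\[
\lip(\ell)\big\{2t_k(W)+\sqrt k\,(3\alpha+4\alpha^{-1}\sqrt{\bar\epsilon_n})\big\}.
\]
The remaining vectors lie in the unit ball of $\R^S$, which has an $\alpha$-net of size at most $(3/\alpha)^{\alpha^{-2}}$. Using (\ref{scalar}) on this net, we get
\[
\limsup_n\ \sup_{\cP}\ \E\sup_W|\widehat R_n-R|\le C\big(t_k(W)+\alpha\sqrt k\big).
\]
Let $\alpha\to0$, and then $k\to\infty$. \qed

\subsection{Proof of Proposition \ref{propCov}}

Put $x=D_\psi\epsilon(r)$. We may assume that $x\le1$. Let $\mathbb G$ be an isonormal Gaussian process on the Hilbert space, independent of $Z$, and put $G_i=\mathbb G\circ\Psi_i$. Then
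\begin{equation}\label{gproj}
\E\ip UV-\ip{\E U}{\E V}=\E_{\mathbb G}\,\cov\big(G_1(Z_{s_1},\dots,Z_{s_u}),\,G_2(Z_{t_1},\dots,Z_{t_v})\big).
\end{equation}
The sample paths of $G_i$ need not be Lipschitz, so we regularize them. Put $t=2\sqrt{\log(e/x)}\ge2$, so that $e^{-t^2/4}\le x$.

The set $\mathcal Z^u$ has diameter at most $4u$ and lies in a normed space of dimension at most $2uD$. Thus a ball of radius $\rho$ in it is covered by $(3/\delta)^{2uD}$ balls of radius $\delta\rho$, for $\delta\le1$. Fix $z\in\mathcal Z^u$ and let
\[
S_\rho=\sup_{\|z'-z\|\le\rho}\big(G_1(z)-G_1(z')\big).
\]
By Dudley's bound, $G_1$ has a continuous version and $\E S_\rho\le C_*L\rho\sqrt{uD}$, with $C_*$ absolute. Gaussian concentration gives $\mathbb P(S_\rho>\E S_\rho+L\rho y)\le e^{-y^2/2}$ for $y>0$. With $\Lambda_1=2L(C_*\sqrt{uD}+t)$, we obtain
\[
\big\|(S_\rho-\Lambda_1\rho/2)_+\big\|_2\le\sqrt2\,L\rho x .
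\]
The function $\underline G_1(z)=\inf_{z'}\{G_1(z')+\Lambda_1\|z-z'\|\}$ is $\Lambda_1$-Lipschitz. Splitting the infimum into dyadic shells gives
\[
0\le G_1(z)-\underline G_1(z)\le\sum_{\rho=4u2^{-j},\ j\ge0}(S_\rho-\Lambda_1\rho/2)_+ .
\]
Let $g_1$ be the projection of $\underline G_1$ onto $[-t,t]$. Since $\var\,G_1(z)\le1$, we have $\|(|G_1(z)|-t)_+\|_2\le2x$. Hence $\|g_1(z)-G_1(z)\|_2\le CuLx$ for every $z$. Define $g_2$ and $\Lambda_2$ in the same way.

By the Cauchy--Schwarz inequality, replacing $G_i$ by $g_i$ changes (\ref{gproj}) by at most $CuvL^2x$. For each realization of $\mathbb G$, Definition 2.1 gives
\[
|\cov(g_1,g_2)|\le t^2\,\psi(\Lambda_1/t,\Lambda_2/t,u,v)\,\epsilon(r)\le Ct^2L^2(uv)^{3/2}D_\psi\epsilon(r),
\]
because $\Lambda_1/t\le CL\sqrt{uD}$ and $\Lambda_2/t\le CL\sqrt{vD}$. Finally, $t^2x=4\omega(x)$. \qed

\subsection{Proof of Theorem \ref{thERM}}

(i) For integers $i,j\ge0$, put $\Psi_{ij}(x,y)=y^j\Phi(x)^{\otimes i}$. This map has norm at most $1$ and is $(iL+j)$-Lipschitz. Proposition \ref{propCov} with $u=v=1$ gives $\E|(P_n-P)\Psi_{ij}|^2\le C_{ij}\Delta_n^2$. For $h=\ip w\Phi$, we have $y^jh(x)^i=\ip{w^{\otimes i}}{\Psi_{ij}(x,y)}$. So, for every polynomial loss,
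\begin{equation}\label{polyloss}
\E\sup_{\cH}|\widehat R_n-R|\le C\Delta_n .
\end{equation}
This proves the first claim, since $1/n\le\Delta_n\le1$. Under (\textbf{A3}), we have $D_\psi\epsilon(r)\le C_0(m/r)^\gamma$ for $r\ge m$. Hence $\sum_r\omega(D_\psi\epsilon(r))\le Cm$.

\medskip

Part (ii) follows from the next lemma with $s=1$ and $K=m$. Indeed, $n\le mD$ implies that $b\ge1/(16\sqrt{2D})$, so the term $1/D$ is negligible for large $D$.

\begin{lem}\label{lemProper}
Let $s\in(0,1]$, and suppose that $D_\psi\epsilon(r)\ge s$ for $1\le r<K$. Put $b=\frac s{16}\sqrt{K/(n+K)}$. For the squared and the absolute loss, $\cM^{\rm pr}_n(\cH_D)\ge2b/3-1/D$.
\end{lem}

\noindent\emph{Proof.} Let $\sigma=s/(4\sqrt D)$ and $A\sim{\rm MA}(K,\sigma)$ in $\R^D$. For $\mu\in\{\pm b/\sqrt D\}^D$, set $Y_t=1$ and $X_t=\Pi(\mu+A_t)$, where $\Pi$ is now the projection onto the unit ball. These processes are in $\cP$, by Lemma \ref{lemMA}.

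Draw $\mu$ uniformly. The sample is a function of the $n+K-1$ vectors $\xi_t+\mu/\sqrt K$. Given these vectors, the mean of $\mu_i$ is $(b/\sqrt D)\tanh T_i$. Here, given $\mu$, the variable $T_i$ has law $\mathcal N(\pm v,v)$, with
\[
v=\frac{(n+K-1)b^2}{DK\sigma^2}\le\frac1{16}.
\]
Thus $\E\tanh^2T_i\le v+v^2\le1/9$, and every proper learner satisfies $\E\ip{\widehat w}\mu\le b/3$.

Now fix $\mu$. The variable $|\mu+A_0|$ has mean at most $1/2$ and variance at most $\sigma^2$. Since $(z-\frac12)_+\le z^2/2$, we get
\[
|\E X_0-\mu|\le\E(|\mu+A_0|-1)_+\le\sigma^2/2 .
\]
Also, $\E\ip w{X_0}^2\le b^2+\sigma^2$ for $|w|\le1$. The risks for the absolute and the squared loss are
\[
1-\ip w{\E X_0}\qquad\text{and}\qquad1-2\ip w{\E X_0}+\E\ip w{X_0}^2 .
\]
Compare $\widehat w$ with $w=\mu/b$. The average excess risks are at least $2b/3-\sigma^2$ and $4b/3-b^2-3\sigma^2$, respectively. Both are at least $2b/3-1/D$. \qed

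\subsection{Proof of Theorem \ref{thThr}}

(i) For each $\delta>0$, we have $\Delta_n^2\le\delta+1/n+\omega(D_\psi\epsilon(\delta n))$. So the condition gives $\Delta_n\to0$. Approximate $\ell$ uniformly by polynomials and use (\ref{polyloss}).

If the condition fails, then $D_\psi\epsilon(\delta n)\ge s$ along a subsequence, for some $\delta>0$ and $s\in(0,1]$. Along it, $D\to\infty$. Apply Lemma \ref{lemProper} with $K=\lceil\delta n\rceil$.

\medskip\noindent
(iii) We may assume that $\delta\le1$. Again $D\to\infty$, and Lemma \ref{lemWorlds} applies.

\medskip\noindent
(ii) We first describe a construction that is also used in the next subsection. Let $N$ and $r_0$ be positive integers with $2Nr_0\le n$. Define the \emph{landmarks} and the \emph{training points} by
\[
\widetilde X_s=X_{sr_0},\qquad Z'_t=(X'_t,Y'_t)=Z_{n-(N-t)r_0}\qquad(1\le s,t\le N).
\]
The two groups are separated by the lag $q=n-(2N-1)r_0$. Put
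\[
\cK(x,x')=\ip{\Phi(x)}{\Phi(x')},\qquad\phi(x)=N^{-1/2}\big(\cK(\widetilde X_s,x)\big)_{s\le N},\qquad h_\beta=\ip\beta\phi\quad(\beta\in\R^N).
\]
The map $\phi$ is $L$-Lipschitz, and $|\phi|\le1$.

\begin{lem}\label{lemApprox}
Let $h\in\cH$ and $\nu\in(0,1]$. There is a function $\beta^\circ$ of the landmarks such that $|\beta^\circ|\le1/\nu$, $\E|\beta^\circ|^2\le1/\nu$ and
\[
\E\|h_{\beta^\circ}-h\|_P^2\le\nu+\frac1{N\nu}+\frac C{N\nu^2}\sum_{r=1}^N\epsilon(rr_0).
\]
\end{lem}

\noindent\emph{Proof.} Write $h=\ip w\Phi$ and $\Sigma=P(\Phi\otimes\Phi)$, and let $a=\ip{(\Sigma+\nu)^{-1}w}\Phi$. Then $\|a\|_\infty\le1/\nu$, $\lip(a)\le L/\nu$ and
\[
\|a\|_P^2=\ip w{\Sigma(\Sigma+\nu)^{-2}w}\le1/\nu .
\]
Take $\beta^\circ_s=N^{-1/2}a(\widetilde X_s)$. For fixed $x$, the value $h_{\beta^\circ}(x)$ is the average of the variables $a(\widetilde X_s)\cK(\widetilde X_s,x)$. Their mean is $h(x)-\nu a(x)$ and their variance is at most $1/\nu$. Their covariance at index distance $r$ is at most $C\nu^{-2}\epsilon(rr_0)$. Add the squared bias to the variance of the average, and integrate in $x$. \qed

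\medskip

Now take $r_0=1$ and $N=\lfloor\delta n/2\rfloor$, so that $q\ge(1-\delta)n$. Fix $\nu$, and let $P'_N$ be the empirical measure of the training points. Let $\widehat h$ minimize the empirical risk on the training points over $\{\clip\,h_\beta:|\beta|\le1/\nu\}$.

For $i\ge1$ and ${\bf s}\in\{1,\dots,N\}^i$, put $T_{\bf s}=\Phi(\widetilde X_{s_1})\otimes\dots\otimes\Phi(\widetilde X_{s_i})$. By the Cauchy--Schwarz inequality,
\[
\sup_{|\beta|\le1/\nu}\big|(P'_N-P)(y^jh_\beta^i)\big|^2\le\nu^{-2i}N^{-i}\sum_{\bf s}\ip{T_{\bf s}}{(P'_N-P)\Psi_{ij}}^2 .
\]
With $\overline\Psi=\Psi_{ij}-P\Psi_{ij}$, each square in this sum equals
\[
N^{-2}\sum_{t,t'}\ip{T_{\bf s}\otimes T_{\bf s}}{\overline\Psi(Z'_t)\otimes\overline\Psi(Z'_{t'})}.
\]
Apply Proposition \ref{propCov} with $u=i$ and $v=2$. The expectation of this expression changes by at most $C_{ij}\,\omega(D_\psi\epsilon(q))$ when the landmarks are made independent of the training points. In that case it is at most $C_{ij}\bar\epsilon_N$, by (\ref{scalar}) applied to the real function $\ip{T_{\bf s}}{\Psi_{ij}}$. Both bounds tend to zero. The case $i=0$ is (\ref{scalar}) itself.

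The function $\ell(\clip\,u,y)$ is a uniform limit of polynomials on $[-1/\nu,1/\nu]\times[-1,1]$. So the expected supremum, over our class, of the difference between the training risk and the true risk tends to zero, uniformly over $\cP$. By Lemma \ref{lemApprox}, the excess risk of $\widehat h$ is at most $\lip(\ell)\sqrt\nu+o(1)$. Since $\nu$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Theorem \ref{thIID}}

Put $n'=n-m$. By increasing $C$, we may assume that $n'$ is large. Use the construction of the previous subsection with
\[
r_0=\lceil6c_1^{-1}\log n'\rceil,\qquad N=\lfloor cn'/\log n'\rfloor,
\]
and put $Q=\lceil N\log N\rceil$. Choose $c$ so small that $2Nr_0\le n'/2$ and $4^Q\le e^{c_1n'/4}$. Then
\begin{equation}\label{gaps}
\epsilon(r_0)\le c_0N^{-6},\qquad D_\psi\epsilon(q)\le e^{-c_1n'/2}.
\end{equation}

The estimator is averaged online ridge regression. With $\phi_t=\phi(X'_t)$, define
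\[
M_t=8I+\sum_{j<t}\phi_j\phi_j^\top,\qquad\beta_t=M_t^{-1}\sum_{j<t}Y'_j\phi_j,\qquad\bar h=\frac1N\sum_{t=1}^Nh_{\beta_t},\qquad\widehat h=\clip\,\bar h .
\]
Let $R$ be the squared risk. Since $\|\widehat h-f\|_P^2\le\|\bar h-f\|_P^2=R(\bar h)-R(f)$, it suffices to study $\bar h$. Write $\E^*$ for the expectation when the two groups of observations keep their laws but are made independent of each other.

\medskip\noindent\emph{Step 1: the two groups may be taken independent.}
Put $S_t=N^{-1}\sum_{j<t}\phi_j\phi_j^\top$ and $b_t=N^{-1}\sum_{j<t}Y'_j\phi_j$. Then $\|S_t\|\le1$, $|b_t|\le1$ and $\beta_t=(S_t+8/N)^{-1}b_t$. The polynomial
\[
\pi(z)=\sum_{i=0}^{Q-1}(1-z)^i(1+8/N)^{-i-1}
\]
is within $N^{-3}$ of $(z+8/N)^{-1}$ on $[0,1]$. The absolute values of its coefficients have sum at most $2^Q$. Since $|\beta_t|\le N$, replacing each $\beta_t$ by $\pi(S_t)b_t$ changes $R(\bar h)$ by at most $CN^{-2}$.

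Each $\ip{S_t^ib_t}{\phi(x)}$ is a combination, with non-negative weights of sum at most $1$, of products of one factor $Y'_j$, one factor $\cK(\widetilde X_s,x)$ and $2i+1$ factors of the form $\cK(\widetilde X_s,X'_j)$. So, after the replacement and for fixed $(x,y)$, the loss $(y-\bar h(x))^2$ is a linear combination of products of at most $4Q+2$ such factors. Its total absolute weight is at most $(1+2^Q)^2$.

By taking tensor products, each of these products can be written as $\ip{\Psi_1}{\Psi_2}$, where $\Psi_1$ is a function of the landmarks and $\Psi_2$ is a function of the training points. Both have norm at most $1$ and are $CQ$-Lipschitz. Apply Proposition \ref{propCov} with $u=v=N$, use (\ref{gaps}), and integrate in $(x,y)$. We obtain
\begin{equation}\label{decouple}
|\E R(\bar h)-\E^*R(\bar h)|\le CN^{-2}+C\,4^QQ^2N^3\,\omega(e^{-c_1n'/2})\le CN^{-2}.
\end{equation}

\medskip\noindent\emph{Step 2: a pathwise bound.}
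Put $e_t=Y'_t-h_{\beta_t}(X'_t)$ and $l_t=\phi_t^\top M_t^{-1}\phi_t\le1/8$. We use the ridge regression identity (see \cite{ZK})
\[
\sum_{t=1}^N\frac{e_t^2}{1+l_t}=\min_\beta\Big\{\sum_{t=1}^N\big(Y'_t-h_\beta(X'_t)\big)^2+8|\beta|^2\Big\}.
\]
It holds because adding the $t$-th observation raises the minimum by $e_t^2/(1+l_t)$.

Let $z_j$ be the singular values of the matrix $N^{-1}(\cK(\widetilde X_s,X'_t))_{s,t}$. This matrix is a product of two operators of Hilbert--Schmidt norm at most $1$, so $\sum_jz_j\le1$. Using $\det M_{t+1}=(1+l_t)\det M_t$, and $\log(1+z^2)\le z$ for $z\ge0$, we get
\[
\sum_tl_t\le2\log\det(M_{N+1}/8)=2\sum_j\log(1+Nz_j^2/8)\le\sqrt N .
\]
Fix $h\in\cH$. We have
\[
e_t^2\le\frac{e_t^2}{1+l_t}+l_te_t^2,\qquad l_te_t^2\le8l_t+\tfrac14(h_{\beta_t}-h)^2(X'_t).
\]
Let $\beta^\circ$ be given by Lemma \ref{lemApprox} with $\nu=N^{-1/2}$. Summing over $t$ gives
\begin{equation}\label{regret}
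\sum_te_t^2-\frac14\sum_t(h_{\beta_t}-h)^2(X'_t)\le\sum_t\big(Y'_t-h_{\beta^\circ}(X'_t)\big)^2+8|\beta^\circ|^2+8\sqrt N .
\end{equation}

\medskip\noindent\emph{Step 3: expectations.}
This is an online-to-batch argument, as in \cite{AD}. Work under $\E^*$ and fix the landmarks. Each coordinate of $\beta_t$ is a function of $Z'_1,\dots,Z'_{t-1}$ that is bounded by $N$ and is $CN$-Lipschitz. On expanding the squares, $e_t^2$ and $(h_{\beta_t}-h)^2(X'_t)$ become sums of at most $(N+1)^2$ products. In each product, one factor is a function of the earlier training points, with supremum and Lipschitz constant at most $CN^2$. The other is a $C$-Lipschitz function of $Z'_t$, bounded by $1$. By Definition 2.1 and (\ref{gaps}), replacing $Z'_t$ by an independent copy changes each expectation by at most $CN^5\epsilon(r_0)\le C/N$.

Put $\mathcal E=N^{-1}\sum_t\E^*\|h_{\beta_t}-f\|_P^2$. Take expectations in (\ref{regret}), divide by $N$ and subtract $R(f)$:
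\[
\mathcal E-\tfrac14\big(2\mathcal E+2\|h-f\|_P^2\big)\le2\|h-f\|_P^2+2\E\|h_{\beta^\circ}-h\|_P^2+\frac8N\E|\beta^\circ|^2+\frac C{\sqrt N}.
\]
By Lemma \ref{lemApprox} and (\ref{gaps}), this yields $\mathcal E\le5\|h-f\|_P^2+CN^{-1/2}$. By convexity, $\E^*\|\bar h-f\|_P^2\le\mathcal E$. Together with (\ref{decouple}), this proves the theorem. \qed

\subsection{Proof of Proposition \ref{propSlow}}

Choose integers $K_1<K_2<\cdots$ such that $a_n\le2^{-j-4}$ for $n>K_j$. Choose $D_j$ such that $\sigma_j=1/(4\sqrt{D_j})\le\epsilon(K_j)$. Let $A^{(j)}\sim{\rm MA}(K_j,\sigma_j)$ be independent processes in $\R^{D_j}$. With $\Pi$ the projection onto the unit ball, set
\[
X_t=\bigoplus_{j\ge1}2^{-j}\,\Pi\big(A^{(j)}_t\big).
\]
Then $|X_t|\le1$, and $\E X_0=0$ by symmetry.

At lag $r$, the variables $g_1$ and $g_2$ are independent given the innovations of the components with $K_j>r$. The proof of Lemma \ref{lemMA} therefore gives (\ref{macov}) with $\sigma=\sup\{\sigma_j:K_j>r\}\le\min(1,\epsilon(r))$. So the process is in $\cP$.

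For $n\le K_j$, the coordinates of $\bar A^{(j)}_n$ are {\it i.i.d.} centered Gaussian variables of variance at least $2\sigma_j^2/3$. Hence $\E|\bar A^{(j)}_n|\ge\frac14\sqrt{4/(3\pi)}>0.16$. As in Lemma \ref{lemProper}, the projection $\Pi$ changes this expectation by at most $\sigma_j^2/2\le1/32$. Thus $\E|\bar X_n|\ge2^{-j-3}$ for $n\le K_j$. For $K_j<n\le K_{j+1}$, this gives $\E|\bar X_n|\ge2^{-j-4}\ge a_n$. \qed

\end{document}
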